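\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Symmetric Equilibria of Multi-Player RPS Games:\\ A Prime Power Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-player Rock-Paper-Scissors ($RPS$) game has exactly one Nash equilibrium, and it uses an odd number of objects. We determine what becomes of this theorem for the symmetric equilibria of Maimon's $m$-player games, where a rule names a winning object in each multiset of choices and the players who chose it split the prize. All $m$-player games have finitely many symmetric equilibria if and only if $m$ is a prime power. In that case the symmetric equilibria are regular, odd in number, and determined by their reductions to the field with $m$ elements. For every other $m$, starting with $m=6$, they are universal: given enough objects, they reproduce the Nash equilibrium set of any finite game with rational payoffs and, up to homeomorphism, any nonempty compact semi-algebraic set. We also find, for every $m$, exactly which numbers occur as the total probability of a set of objects in a symmetric equilibrium.
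\end{abstract}

\tableofcontents

\newpage

\section{Introduction: Equilibria and the Number of Players}

The theory of two-player $RPS$ games rests on a theorem of Fisher and Ryan \cite{FR} and of Laffond, Laslier and Le Breton \cite{LLL}. However one decides which object of each pair wins, the game has a unique Nash equilibrium, whose support has odd size. No genericity assumption is needed. This is why Maimon's three notions of playability agree for two players, and why the imbalance of such a game can be read from a single distribution \cite{MaimonI}.

In \cite{MaimonII}, Maimon extended playability and imbalance to games with $m$ players and $n$ objects, and analyzed one family of these games. Some of his imbalance statistics are now optimized over the set of symmetric equilibria, which raises the question of what this set can be. We show that the answer depends on the prime factorization of $m$. With $2,3,4,5,7,8$ or $9$ players, no choice of rules produces a degenerate symmetric equilibrium. With $6$ or $10$ players, the set of symmetric equilibria can be homeomorphic to a circle, a Klein bottle, or any other nonempty compact polyhedron.

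\subsubsection*{Definitions of Multi-Player $RPS$ Games}

Throughout, $m\ge2$ and $V$ is a finite set of $n$ objects. A \emph{profile} is an element of $V^m$. Its \emph{multiset} $A=(A_v)_{v\in V}$ records how many players chose each object. We write $v\in A$ when $A_v>0$.

\begin{defi}[$(m,n)$-$RPS$ \cite{MaimonII}]
An $(m,n)$-$RPS$ specifies a winning object $v\in A$ for every multiset $A$ of size $m$. Each of the $A_v$ players who chose it receives $(m-A_v)/A_v$, and everyone else receives $-1$.
\end{defi}

A \emph{symmetric equilibrium} is a probability vector $x$ on $V$ such that $(x,\dots,x)$ is a Nash equilibrium. The game is \emph{balanced} if the uniform vector is a symmetric equilibrium. We use the standard notion of nondegeneracy, which goes back to Harsanyi \cite{Harsanyi}.

\begin{defi}[Regular Equilibrium]
A Nash equilibrium is \emph{regular} if two conditions hold. First, each object that a player does not use is strictly worse for that player than the objects used. Second, the equations making each player indifferent among the objects used have nonsingular Jacobian, as equations on the strategy profiles with the given supports.
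\end{defi}

\subsection{The Main Theorems}

\begin{thm}[Prime Power Dichotomy]\label{main}
Let $m\geq 2$.
\begin{enumerate}
\item If $m$ is a prime power, then every symmetric equilibrium of every $(m,n)$-$RPS$ is regular. The number of symmetric equilibria is odd and at most $m^{n-1}$.
\item Suppose $m$ is not a prime power, and let $\Gamma$ be a finite game with rational payoffs and any number of players. For some $n$ there is an $(m,n)$-$RPS$ whose set of symmetric equilibria is carried bijectively, by a linear map, onto the set of all Nash equilibria of $\Gamma$.
\item If $m$ is not a prime power, then every nonempty compact semi-algebraic set is homeomorphic to the set of symmetric equilibria of an $(m,n)$-$RPS$ for some $n$.
\end{enumerate}
In particular, all $m$-player $RPS$ games have finitely many symmetric equilibria if and only if $m$ is a prime power.
\end{thm}

A set of symmetric equilibria is always nonempty \cite{Nash}, compact and semi-algebraic, so part 3 is a complete topological classification. Part 1 comes with a bound for each support, which for $m=2$ gives back the two-player theorem.

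The same division governs the probabilities themselves. Say that $\alpha\in[0,1]$ \emph{occurs with $m$ players} if $\alpha=\sum_{v\in S}x_v$ for some $m$-player $RPS$ game, some symmetric equilibrium $x$, and some set $S$ of objects. For $q=p^k$, let $\Q_q$ be the unramified extension of degree $k$ of the $p$-adic field $\Q_p$. Let $\Z_q$ be its ring of integers, so that $\Z_q/p\Z_q=\F_q$.

\begin{thm}[Equilibrium Probabilities]\label{numbers}
The numbers in $[0,1]$ that occur with $m$ players are exactly:
\begin{enumerate}
\item the rationals with odd denominator, if $m=2$;
\item the algebraic numbers whose minimal polynomial has all its roots in $\Z_q$, if $m=q\ge3$ is a prime power;
\item all numbers in $[0,1]$, if $m$ is not a prime power.
\end{enumerate}
\end{thm}

For instance, when $m$ is a prime power, $1/\sqrt2$ occurs exactly when $m\equiv\pm1\pmod 8$. It occurs with $6,7,9$ or $10$ players, and never with $2,3,4,5,8$ or $11$.

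These are theorems about symmetric equilibria, and we do not address the conjectures of \cite{MaimonII} on strong playability. Finiteness fails for asymmetric equilibria for every $m\ge3$. To see this, take two objects $a,b$, and let $b$ win only when one player or all players choose it. If player $1$ chooses $b$ and players $3,\dots,m$ choose $a$, then every mixed strategy of player $2$ completes a Nash equilibrium.

\subsection{Earlier Work}

For generic payoffs, equilibria are regular and odd in number \cite{Harsanyi}. This says nothing about $RPS$ games, of which there are finitely many for each $(m,n)$. At the other extreme, universality theorems for general finite games were proved by Datta \cite{Datta}, Levy \cite{Levy}, Vigeral and Viossat \cite{VV}, and Balkenborg and Vermeulen \cite{BV}. The last of these realizes every nonempty compact semi-algebraic set up to homeomorphism. The algebraic numbers arising in equilibria have been studied from Bubelis \cite{Bubelis} to Orzech and Rinard \cite{OR}. Those constructions may vary the payoff values or the number of players. Here both are fixed, and only the winning objects can be chosen.

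Aten \cite{Aten} found a different arithmetic condition for multi-player $RPS$. Her rules depend only on the set of objects played, and must be fair separately for each size of that set. For $n>m$, she showed that they exist exactly when all prime factors of $n$ exceed $m$. We need balanced games in which $n$ has small prime factors, and Theorem \ref{balanced} provides them.

Our dichotomy comes from Ram's theorem \cite{Ram}:
\begin{equation}\label{ram}
D_m:=\gcd_{0<j<m}\binom mj=
\begin{cases}p&\text{if $m$ is a power of the prime $p$,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}
The same greatest common divisor controls symmetry breaking in distributed computing \cite{CR}. When $D_m=p$, we observe that the winning probabilities of an $RPS$ game form a lift of the Frobenius map. That the periodic points of such a lift correspond to points over finite fields is well known in arithmetic dynamics; see \cite{Xie}. When $D_m=1$, we build on the blow-ups of \cite{MaimonII}, replacing each strategy of a given game by many objects. The main difficulty is to do this exactly, and without creating new symmetric equilibria.

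\subsection{Share Rules and Winning Polynomials}

It will be useful to let several objects divide the prize.

\begin{defi}[Share Rule]
A \emph{share rule} $\pi$ assigns to each multiset $A$ real numbers $\pi_v(A)$ with sum $1$, where $\pi_v(A)=0$ for $v\notin A$. A player who chose $v$ receives $m\pi_v(A)/A_v-1$.
\end{defi}

Share rules are the same thing as symmetric zero-sum games, and $RPS$ games are the rules with all shares in $\{0,1\}$. The game whose payoffs are all zero has the \emph{neutral rule} $\pi_v(A)=A_v/m$.

Let $u$ be the payoff of player $1$, extended to a multilinear form on $(\R^V)^m$, and let $e_v$ be the standard basis vectors. Put
\[
E_v(x)=u(e_v,x,\dots,x),\qquad W_v(x)=\sum_A\binom mA\pi_v(A)x^A,
\]
where $\binom mA=m!/\prod_v A_v!$ and $x^A=\prod_v x_v^{A_v}$. In an $RPS$ game, $W_v(x)$ is the probability that $v$ wins when everyone plays $x$. From
\begin{equation}\label{multi}
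A_v\binom mA=m\binom{m-1}{A-e_v}\qquad(v\in A)
\end{equation}
we obtain the following polynomial identities, in which $\sigma=\sum_v x_v$:
\begin{equation}\label{identities}
W_v(x)=x_v\bigl(\sigma^{m-1}+E_v(x)\bigr),\qquad \sum_vW_v(x)=\sigma^m,\qquad \sum_vx_vE_v(x)=0.
\end{equation}
A probability vector $x$ is therefore a symmetric equilibrium exactly when $E_v(x)\le0$ for all $v$. In that case $x_vE_v(x)=0$ for all $v$, so $W(x)=x$. Conversely, a probability vector with full support and $W(x)=x$ is a symmetric equilibrium.

If $A$ contains two different objects and $v\in A$, then $\binom mA$ is a multiple of $\binom m{A_v}$, and hence of $D_m$. Every $RPS$ game thus satisfies, coefficient by coefficient,
\begin{equation}\label{frob}
W_v(x)\equiv x_v^m\pmod{D_m}.
\end{equation}

\section{Symmetric Equilibria are Regular for Prime Powers}

In this section we fix an $(m,n)$-$RPS$ with $m=q=p^k$. We also fix a field isomorphism $\C\cong\overline{\Q}_p$, so that complex numbers have a $p$-adic absolute value $|\cdot|_p$. All symmetric equilibria belong to
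\[
X=\Bigl\{x\in\C^V: W(x)=x,\ \sum_v x_v=1\Bigr\}.
\]

\begin{lem}[Reduction of Fixed Points]\label{reduction}
The set $X$ lies in $\Z_q^V$. Reduction modulo $p$ is a support-preserving bijection from $X$ to $\{\xi\in\F_q^V:\sum_v\xi_v=1\}$. At each $x\in X$ the matrix $I-W'(x)$ is invertible, where $W'$ is the Jacobian of $W$.
\end{lem}

\begin{proof}
By \eqref{frob}, $W_v=x_v^q+pQ_v$ for an integer polynomial $Q_v$ that is homogeneous of degree $q$. Suppose $W(x)=x$, and choose $v$ maximizing $|x_v|_p$. If this maximum exceeded $1$, we would have $|W_v(x)|_p=|x_v|_p^q>|x_v|_p$. So $x$ is integral. Its residue $\xi$ satisfies $\xi_v^q=\xi_v$ for all $v$, and hence lies in $\F_q^V$.

If $x,y$ are integral and $\delta=\max_v|x_v-y_v|_p$, then
\[
\max_v|W_v(x)-W_v(y)|_p\le\max\bigl(|p|_p\,\delta,\ \delta^q\bigr).
\]
Thus two fixed points with the same residue are equal. The inequality also shows that $W$ is a contraction of each residue class of $\Z_q^V$ into itself. Given $\xi\in\F_q^V$, iterate $W$ from a lift of $\xi$ with the same support. As $x_v$ divides $W_v$, the limit is a fixed point with residue $\xi$ and with that support.

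The coordinate sum of a fixed point satisfies $\sigma^q=\sigma$ by \eqref{identities}. The roots of this equation have distinct residues, so $\sigma=1$ exactly when $\sum_v\xi_v=1$. Finally, $W'(x)\equiv0\pmod p$, so $\det(I-W'(x))\equiv1\pmod p$.
\end{proof}

We can now prove part 1 of Theorem \ref{main} in a more precise form.

\begin{thm}\label{regular}
If $m=q$ is a prime power, the symmetric equilibria of an $(m,n)$-$RPS$ are regular. Their number is odd and at most $q^{n-1}$. At most
\[
\nu_s=\frac{(q-1)^s-(-1)^s}{q}
\]
of them have any given support of size $s$.
\end{thm}

\begin{proof}
The number of vectors in $(\F_q^\times)^s$ with sum $1$ satisfies $\nu_1=1$ and $\nu_s=(q-1)^{s-1}-\nu_{s-1}$, which gives the displayed formula. Both upper bounds follow from Lemma \ref{reduction}.

Let $x$ be a symmetric equilibrium with support $S$. For $v\notin S$, row $v$ of $I-W'(x)$ is $-E_v(x)e_v^\top$ by \eqref{identities}. This row is nonzero, so $E_v(x)<0$.

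Let $Z$ be the space of real vectors supported on $S$ with sum zero. Define $H:Z\to Z$ by letting $Hz$ be the orthogonal projection of $E'(x)z$ onto $Z$. If $Hz=0$, then $E_v'(x)z$ has a common value $\lambda$ for $v\in S$. Differentiating $\sum_v x_vE_v=0$ in the direction $z$ gives $\lambda=0$. The first identity in \eqref{identities} then gives $W'(x)z=z$, so $z=0$. Hence $H$ is invertible.

The Jacobian of the indifference equations of all $m$ players is
\begin{equation}\label{jac}
\tfrac1{m-1}(J-I)\otimes H,
\end{equation}
where $J$ is the $m\times m$ matrix of ones. Since $\det(J-I)=(-1)^{m-1}(m-1)\neq0$, the equilibrium is regular.

For parity we use the usual index argument. For $w$ in the affine hull of the simplex, let $\Phi(w)$ be the point of the simplex nearest to $w+E(w)$. The fixed points of $\Phi$ are the symmetric equilibria. The vector $x+E(x)$ agrees with $x$ on $S$ and is negative elsewhere. So near $x$, the map $\Phi$ is the orthogonal projection of $w+E(w)$ onto the affine hull of the face $S$. It follows that $\det(I-\Phi'(x))=\det(-H)\ne0$. As $\Phi$ is continuous and bounded, $I-\Phi$ has degree $1$ on a large ball. The signs of these determinants therefore sum to $1$, and their number is odd.
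\end{proof}

For $q=2$, we have $\nu_s=0$ whenever $s$ is even. The optimal strategies of a two-player symmetric zero-sum game are its symmetric equilibria and form a convex set, so finiteness gives uniqueness. This recovers the theorem of \cite{FR,LLL}. A form of the parity obstruction holds for all powers of two; compare the two-player index argument in \cite[Lemma 3]{BB}.

\begin{cor}[Odd Supports]
If $m$ is a power of $2$ and an $(m,n)$-$RPS$ has only one Nash equilibrium, then that equilibrium uses an odd number of objects.
\end{cor}

\begin{proof}
The equilibrium is symmetric by \cite{Nash}. Let $s$ be the size of its support, and apply the index argument on the product of the $m$ simplices. The only fixed point must have index $1$. By \eqref{jac}, its index is the sign of $\det(J-I)^{s-1}\det(-H)^m$, which is $(-1)^{s-1}$ because $m$ is even.
\end{proof}

\begin{exa}
In the imbalanced $(3,3)$-$RPS$ of \cite{MaimonII}, the symmetric equilibrium probabilities $x,y,z$ of rock, paper and scissors satisfy
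\[
y^2+3xy+3x^2=z^2+3yz+3y^2=x+y+z=1.
\]
Elimination gives $x(x-1)(28x^2-6x-1)=0$, so the value $.324$ tabulated there is $(3+\sqrt{37})/28$. As Lemma \ref{reduction} requires, $37$ is a square in $\Z_3$.
\end{exa}

\section{A Balanced $(m,n)$-$RPS$ Construction and Blow-Ups}

Here $m\ge2$ is arbitrary. We will turn share rules into $RPS$ games by the following standard form of rounding.

\begin{lem}[Rounding]\label{round}
Let $\pi$ give nonnegative shares on a family $\cF$ of multisets, and put $\tau_v=\sum_{A\in\cF}\pi_v(A)$. There is a random choice of winners on $\cF$ such that $v$ wins $A$ with probability $\pi_v(A)$, and such that $v$ always wins $\lfloor\tau_v\rfloor$ or $\lceil\tau_v\rceil$ members of $\cF$.
\end{lem}

\begin{proof}
The nonnegative share rules on $\cF$ whose totals lie between $\lfloor\tau_v\rfloor$ and $\lceil\tau_v\rceil$ form a polytope. Its constraint matrix is the incidence matrix of a bipartite graph, which is totally unimodular, so its vertices are integral \cite[Chapter 19]{Schrijver}. Write $\pi$ as a convex combination of vertices.
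\end{proof}

A balanced two-player game, or regular tournament, needs an odd number of objects. The next theorem gives the corresponding condition for $m$ players.

\begin{thm}[Existence of Balanced Games]\label{balanced}
For each $m$ and all sufficiently large $n$, a balanced $(m,n)$-$RPS$ exists if and only if $\gcd(n,D_m)=1$.
\end{thm}

\begin{proof}
A game is balanced exactly when each object wins $n^{m-1}$ profiles, that is, $W_v(\mathbf 1)=n^{m-1}$. By \eqref{frob} this forces $n^{m-1}\equiv1\pmod{D_m}$, which proves necessity. Conversely, suppose $\gcd(n,D_m)=1$. Then this congruence holds, either trivially or by Fermat's little theorem, since $p-1$ divides $p^k-1$.

Divide the multisets into orbits under all permutations of $V$. Apply Lemma \ref{round} to the neutral rule on each orbit $\cF$, where $\tau_v=|\cF|/n$, and fix an outcome. In the resulting game, the errors $\delta_v=W_v(\mathbf1)-n^{m-1}$ are bounded in terms of $m$ alone. They sum to zero, and they are divisible by $D_m$.

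We remove these errors using the orbits $\cF_j$, for $1\le j\le m/2$, of multisets with $j$ copies of one object and $m-j$ of another. Choose integers $\lambda_j$ with $\sum_j\lambda_j\binom mj=D_m$. It suffices to choose the winners on each $\cF_j$ again, so that the number of members won by $v$ changes by $-\lambda_j\delta_v/D_m$.

The desired number is an integer of the form $|\cF_j|/n+b_v$, where the $b_v$ sum to zero and are bounded in terms of $m$. Each pair $\{v,w\}$ supports the same number $\mu\in\{1,2\}$ of members of $\cF_j$. In each of them, give $v$ the share
\[
\frac12+\frac{b_v-b_w}{\mu n}.
\]
For large $n$ these shares are nonnegative. The total for $v$ is $\mu(n-1)/2+b_v=|\cF_j|/n+b_v$, and Lemma \ref{round} realizes these integer totals exactly.
\end{proof}

Now suppose that $V$ is divided into \emph{cells} of equal size. A \emph{shape} is an orbit of multisets under the permutations of $V$ that preserve each cell. A share rule is \emph{cell-invariant} if these permutations preserve it. For a cell $C$, write $\pi_C(A)=\sum_{v\in C}\pi_v(A)$.

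\begin{lem}[Exact Rounding on Cells]\label{cells}
Let $B$ be a positive integer prime to $D_m$. There is an integer $L$, depending only on $m$ and $B$, with the following property. Let $V$ consist of any number of cells of size $L$, and let $\pi$ be a nonnegative cell-invariant share rule such that
\begin{equation}\label{denominators}
BL^{r-2}\pi_C(A)\in\Z\quad\text{for every cell $C$, whenever $A$ meets exactly $r\ge2$ cells.}
\end{equation}
Then there is a random $RPS$ game on $V$ such that:
\begin{enumerate}
\item the choices of winners on different shapes are independent;
\item if $A$ meets at least two cells, $v$ wins $A$ with probability $\pi_v(A)$;
\item every outcome has the same payoffs $E_v(x)$ as $\pi$, for all $v$ and all $x$ that are constant on cells.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $L$ prime to $D_m$, divisible by the largest divisor of $m!B$ that is prime to $D_m$, and large enough for Theorem \ref{balanced}. On the multisets inside a single cell, use a fixed balanced $(m,L)$-$RPS$. For $x$ constant on cells, these multisets contribute $L^{m-1}x_v^m$ to $W_v(x)$. By invariance, they contribute the same amount under $\pi$.

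Let $\cF$ be a shape meeting $r\ge2$ cells, and let $A\in\cF$. By invariance, the total share on $\cF$ of an object $v\in C$ is
\[
\tau_v=\frac{|\cF|\,\pi_C(A)}L.
\]
We claim this is an integer. If $A$ has $s_C$ distinct objects in $C$, then
\[
|\cF|=\frac1a\prod_{C:\,s_C>0} L(L-1)\cdots(L-s_C+1),
\]
where $a$ counts the permutations of the support of $A$ that preserve cells and multiplicities. Since $a$ divides $m!$, we have $m!|\cF|\in L^r\Z$. By \eqref{denominators}, $\tau_v\in\frac L{m!B}\Z$, so its denominator is a power of $D_m$. But also $\tau_v\in\frac1{BL^{r-1}}\Z$, so its denominator is prime to $D_m$. This proves the claim.

Apply Lemma \ref{round} independently to each such shape, which gives 1 and 2. If $x$ is constant on cells, then $\binom mAx^A$ is constant on each shape. The totals $\tau_v$ are preserved exactly, so $W(x)$ is unchanged. Statement 3 follows from \eqref{identities} when $x$ has no zero coordinate, and in general by continuity.
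\end{proof}

The \emph{lift} of a probability vector $y$ on $[d]=\{1,\dots,d\}$ to $[d]\times[N]$ is the vector with coordinates $x_{(i,\ell)}=y_i/N$.

\begin{cor}[Blow-Up of a Share Rule]\label{blowup}
Let $\pi$ be a nonnegative rational share rule on $[d]$ whose denominators are prime to $D_m$. For some $L$ there is an $RPS$ game on $[d]\times[L]$ in which the lift of $y$ is a symmetric equilibrium if and only if $y$ is a symmetric equilibrium of $\pi$.
\end{cor}

\begin{proof}
Take the cells $\{i\}\times[L]$, and pay each player what $\pi$ would pay on the first coordinates of the chosen objects. The total share of a cell is then a share of $\pi$. Apply Lemma \ref{cells}, with $B$ the least common denominator of $\pi$.
\end{proof}

If $m$ is not a prime power, the condition on denominators is empty. The neutral rule on two objects then gives an $RPS$ game with a whole segment of symmetric equilibria. This already proves the last sentence of Theorem \ref{main} and part 3 of Theorem \ref{numbers}.

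\section{A Simulation Theorem When $m$ is Not a Prime Power}

The game in Corollary \ref{blowup} may have symmetric equilibria that are not lifts. We now eliminate them.

\begin{thm}[Simulation]\label{simulation}
Suppose $m$ is not a prime power. Let $g$ be a symmetric zero-sum $m$-player game on $[d]$ with rational payoffs. For some $N$ there is an $RPS$ game on $[d]\times[N]$ whose symmetric equilibria are exactly the lifts of the symmetric equilibria of $g$.
\end{thm}

Call $i$ the \emph{type} of the object $(i,\ell)$. For a probability vector $x$, let $\bar x$ be the vector obtained by averaging $x$ within each type. Norms of vectors will be Euclidean. We will build a game that agrees with a positive multiple of $g$ on lifts, and whose payoff satisfies, for some $\eps>0$,
\begin{equation}\label{goal}
u(\bar x,x,\dots,x)\ge\frac\eps2\|x-\bar x\|^2\quad\text{for every probability vector }x.
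\end{equation}
Any $x$ that is not a lift then has $\bar x$ as a profitable deviation. To achieve this we penalize players whose choices collide, and then show that the penalty survives rounding. Note that $m\ge6$.

\subsection{The Construction}

For infinitely many $M$ there is a $6$-regular graph on $M$ vertices whose second largest eigenvalue is at most $2\sqrt5$ \cite{LPS}. Let $\Lambda$ be twice its Laplacian. This is a symmetric integer matrix with entries in $[-12,12]$, and
\begin{equation}\label{gap}
\Lambda\mathbf1=0,\qquad w^\top\Lambda w\ge2\|w\|^2\ \text{ whenever }\textstyle\sum_j w_j=0.
\end{equation}
We use an expander because it provides a fixed spectral gap with bounded integer entries. The denominators of our shares will therefore not depend on $M$.

Put $\eps=1/(25+\max|g|)$. Choose a positive integer $B$ such that $B/m$, $B\eps/(m(m-1)(m-2))$, and all entries of $B\eps g/m$ are integers. Let $L$ be given by Lemma \ref{cells}. Now take $M$ large, put $N=LM$ and $n=dN$, and divide each type into $M$ cells of size $L$, indexed by the vertices of the graph. Constants below may depend on $m$ and $g$, but not on $M$.

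Define two symmetric matrices indexed by objects. If $v,w$ have the same type, let $K_1(v,w)$ be the entry of $\Lambda$ indexed by their cells, and otherwise let it be $0$. Let
\[
K_2(v,w)=\mathbf 1[v=w]-\tfrac1L\mathbf 1[v\text{ and }w\text{ lie in the same cell}].
\]
For $i=1,2$, define a game in which player $1$ receives
\[
h_i(a_1,\dots,a_m)=\binom{m-1}2^{-1}\sum_{2\le j<l\le m}K_i(a_j,a_l)-\frac1{m-1}\sum_{l=2}^mK_i(a_1,a_l),
\]
and the other players are paid symmetrically. In the sum of all payoffs, each pair has coefficient $(m-2)\binom{m-1}2^{-1}-\frac2{m-1}=0$, so these games are zero-sum. We have $|h_1|\le24$ and $|h_2|\le1$. For probability vectors $w,x$,
\begin{equation}\label{hform}
h_i(w,x,\dots,x)=x^\top K_ix-w^\top K_ix.
\end{equation}
Both $K_1$ and $K_2$ annihilate every lift.

Regard $g$ as a game on objects through their types. Let $\chi$ be the indicator that a profile meets at least three cells, and define the symmetric zero-sum games
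\[
U^*=\eps(g+h_1+h_2),\qquad U=\eps(g+h_1+\chi h_2).
\]
Their payoffs lie in $[-1,1]$. A player with payoff $U$ accounts for $(1+U)/m$ of the prize, so the share rule of $U$ is nonnegative. It is also cell-invariant. It satisfies \eqref{denominators} by the choice of $B$, since the denominator $L$ in $h_2$ only enters when at least three cells are met.

Let $u$ be the payoff of the random $RPS$ game obtained from $U$ by Lemma \ref{cells}. If $x$ is constant on cells, then $U$ and $U^*$ give the same payoffs against $x$. Indeed, once we condition on the cells of the opponents, $\chi$ is fixed and each term $K_2(a_j,a_l)$ has mean zero. Together with \eqref{hform}, this shows that in every outcome, for the lift $\bar x$ of any $y$ and any object $v$ of type $i$,
\begin{equation}\label{exact}
u(e_v,\bar x,\dots,\bar x)=U^*(e_v,\bar x,\dots,\bar x)=\eps\, g(e_i,y,\dots,y).
\end{equation}

\subsection{Bounding the Rounding Error}

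Write
\[
T=u-U^*,\qquad T_0=\mathbb E\,T,\qquad T_1=T-T_0=u-\mathbb E\,u.
\]
All three tensors have entries of absolute value at most $m$. By Lemma \ref{cells}, $T_0$ vanishes on profiles meeting at least three cells, and equals $-\eps h_2$ on profiles meeting exactly two. Let $\|T\|$ be the maximum of $|T(w^1,\dots,w^m)|$ over unit vectors. We bound it by the usual net argument for random tensors, as in \cite{TS}.

\begin{lem}[The Error is Small]\label{error}
There is a constant $\kappa$ such that, for all large $M$, some outcome satisfies $\|T\|\le\kappa\sqrt N$ and
\begin{equation}\label{lines}
\Bigl|\sum_{v\text{ of type }i}T_1(v,a_2,\dots,a_m)\Bigr|\le N^{2/3}\quad\text{for all }i,a_2,\dots,a_m.
\end{equation}
\end{lem}

\begin{proof}
Fix unit vectors $w^1,\dots,w^m$. For a nonempty set $Y$ of players, put
\[
P_Y=\sum_{\text{cells }C}\ \prod_{j\in Y}\ \sum_{v\in C}|w^j_v|.
\]
By Cauchy--Schwarz, $P_Y\le\sqrt n$ if $|Y|=1$, and $P_Y\le L^{m/2}$ if $|Y|\ge2$. In a profile meeting at most two cells, the players can be split into two nonempty groups that each play within one cell. Hence
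\[
|T_0(w^1,\dots,w^m)|\le m\sum_{\emptyset\ne Y\subsetneq[m]}P_YP_{[m]\setminus Y}.
\]
At most one of the two groups is a singleton, so $\|T_0\|=O(\sqrt N)$.

For $T_1$ we use Hoeffding's inequality \cite{Hoeffding}: if the $X_j$ are independent, centered, and satisfy $|X_j|\le c_j$, then $|\sum X_j|>t$ has probability at most $2\exp(-t^2/(2\sum c_j^2))$.

Grouping profiles by shape writes $T_1(w^1,\dots,w^m)$ as a sum of independent centered variables $X_\cF$. A shape has at most $b=m!L^m$ profiles, so
\[
X_\cF^2\le m^2b\sum_{a\text{ of shape }\cF}\ \prod_{j=1}^m(w^j_{a_j})^2.
\]
These bounds sum to $m^2b$. Thus $|T_1(w^1,\dots,w^m)|>t$ has probability at most $2\exp(-t^2/(2m^2b))$.

The unit sphere has a $\frac1{2m}$-net with at most $(4m+1)^n$ points. By multilinearity, $\|T_1\|$ is at most twice the maximum of $|T_1|$ on $m$-tuples from this net. Take $t$ to be a large constant times $\sqrt n$. A union bound then gives $\|T_1\|\le2t$ with probability tending to $1$.

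Finally, split the sum in \eqref{lines} according to the cell of $v$. Different cells give different shapes, so we obtain $M$ independent centered terms, each bounded by $mL$. The inequality fails with probability at most $2\exp(-N^{1/3}/(2m^2L))$. There are only $dn^{m-1}$ such inequalities, so they all hold with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{simulation}]
Fix an outcome as in Lemma \ref{error}. By \eqref{exact}, the lift of $y$ is a symmetric equilibrium exactly when $y$ is one for $g$. It remains to prove \eqref{goal}.

Let $x$ be a probability vector and put $z=x-\bar x$. For a vector $w$, let $\hat w$ be its vector of cell sums. Orthogonality gives
\begin{equation}\label{orth}
\|x\|^2=\|\bar x\|^2+\|z\|^2,\qquad\|\bar x\|^2\le\frac1N,\qquad\|\hat x\|^2\le\|\hat z\|^2+\frac1M.
\end{equation}
The vectors $x$ and $\bar x$ give the same distribution of types, so $g(\bar x,x,\dots,x)=0$. By \eqref{hform}, $h_i(\bar x,x,\dots,x)=z^\top K_iz$. Moreover, $z^\top K_1z\ge2\|\hat z\|^2$ by \eqref{gap}, and $z^\top K_2z=\|z\|^2-\|\hat z\|^2/L$. Therefore
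\begin{equation}\label{gain}
u(\bar x,x,\dots,x)\ge\eps\|z\|^2+\eps\|\hat z\|^2-|T(\bar x,x,\dots,x)|.
\end{equation}
Put $\eta=\eps/(2^m\kappa)$. We have two cases.

\medskip
\emph{Case 1: $\|x\|\le\eta$.} By \eqref{exact}, $T(w,\bar x,\dots,\bar x)=0$ for every $w$. Since $T$ is a symmetric zero-sum game, $T(w,\dots,w)=0$ identically. Differentiating this at $\bar x$ in the direction $z$ gives
\[
T(z,\bar x,\dots,\bar x)+(m-1)T(\bar x,z,\bar x,\dots,\bar x)=0,
\]
so the second term vanishes along with the first. When we expand $x=\bar x+z$ in $T(\bar x,x,\dots,x)$, only terms containing $z$ at least twice can therefore remain. By \eqref{orth}, each has absolute value at most
\[
\kappa\sqrt N\,\|\bar x\|\,\|z\|^2\|x\|^{m-3}\le\kappa\|x\|\,\|z\|^2.
\]
There are fewer than $2^{m-1}$ terms, so $|T(\bar x,x,\dots,x)|\le\frac\eps2\|z\|^2$. Now \eqref{gain} gives \eqref{goal}.

\medskip
\emph{Case 2: $\|x\|>\eta$.} By \eqref{lines}, $|T_1(\bar x,x,\dots,x)|\le N^{-1/3}$. To bound the contribution of $T_0$, draw $a_1$ from $\bar x$ and $a_2,\dots,a_m$ from $x$, independently. The probability that $a_1$ lies in the cell of an opponent is at most $m/M$. Outside this event, $T_0(a)=0$ unless all opponents lie in one cell, in which case $|T_0(a)|\le\eps$. All opponents lie in one cell with probability $\sum_C\hat x_C^{m-1}\le\|\hat x\|^2$. By \eqref{orth},
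\[
|T(\bar x,x,\dots,x)|\le\eps\|\hat z\|^2+\frac{m^2+\eps}M+N^{-1/3}.
\]
In this case $\|z\|^2\ge\eta^2-1/N$. Once $M$ is large, independently of $x$, the last two terms total at most $\frac\eps2\|z\|^2$. Again \eqref{gain} gives \eqref{goal}.
\end{proof}

\section{Symmetric Equilibria are Universal When $m$ is Not a Prime Power}

To finish Theorem \ref{main}, we encode general equilibrium problems in symmetric zero-sum games.

\begin{defi}[Polynomial Equilibrium Problem]
Let $t=(t_{j,a})$ range over a product of simplices, where $j$ indexes the factors and $a$ the vertices of a factor. A \emph{polynomial equilibrium problem} is a family of rational polynomials $F_{j,a}(t)$. A point $t$ is a \emph{solution} if $t_{j,a}>0$ implies $F_{j,a}(t)=\max_bF_{j,b}(t)$.
\end{defi}

The first step below uses the familiar device of auxiliary players who compute monomials, as in \cite{Datta,VV}.

\begin{lem}[Encoding]\label{encode}
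Let $m\ge4$. For every polynomial equilibrium problem there is a symmetric zero-sum $m$-player game with rational payoffs whose symmetric equilibria are carried bijectively onto the solutions by a linear map.
\end{lem}

\begin{proof}
We first lower the degrees. For each monomial $\mu$ in the original variables, of degree between $2$ and the largest degree of the $F_{j,a}$, fix a factorization $\mu=\mu't_{j,a}$. Add a factor with vertices $0,1$ and coordinates $(1-t_\mu,t_\mu)$, and set
\[
F_{\mu,0}=0,\qquad F_{\mu,1}=t_{\mu'}t_{j,a}-t_\mu,
\]
where $t_{\mu'}$ means $\mu'$ itself if $\mu'$ has degree one. At a solution, $F_{\mu,1}>0$ would force $t_\mu=1$, and $F_{\mu,1}<0$ would force $t_\mu=0$. Both are contradictory. So the new conditions say exactly that $t_\mu=\mu(t)$ for all $\mu$. Replace each such $\mu$ by $t_\mu$ in the original polynomials. The new problem has degree at most $2$, and its solutions project bijectively onto the old ones.

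Suppose that this problem has $r$ factors. Take one pure strategy for each pair $(j,a)$. For a vector $y$ with sum $1$, put $s_j=\sum_ay_{j,a}$ and
\[
E_{j,a}(y)=\sum_by_{j,b}\bigl(F_{j,a}(ry)-F_{j,b}(ry)\bigr)+\sum_ls_l^2-s_j.
\]
These polynomials have degree at most $3$, and $\sum_{j,a} y_{j,a}E_{j,a}(y)=0$. Make them homogeneous of degree $m-1$ using the coordinate sum of $y$. Their symmetric multilinear forms then define a symmetric zero-sum $m$-player game with rational payoffs.

At a symmetric equilibrium, for every $j$,
\[
0=\sum_ay_{j,a}E_{j,a}(y)=s_j\Bigl(\sum_ls_l^2-s_j\Bigr).
\]
If $s_j=0$, then $E_{j,a}(y)=\sum_ls_l^2>0$, which is impossible. Hence every $s_j$ equals $1/r$, and $t=ry$ lies in the product of simplices. For any such $y$,
\[
rE_{j,a}(y)=F_{j,a}(t)-\sum_bt_{j,b}F_{j,b}(t).
\]
These quantities are all nonpositive exactly when $t$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
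Part 1 is Theorem \ref{regular}. Suppose $m$ is not a prime power. By Lemma \ref{encode} and Theorem \ref{simulation}, the solution set of any polynomial equilibrium problem is a bijective linear image of the set of symmetric equilibria of an $m$-player $RPS$ game. By compactness, this bijection is a homeomorphism.

For part 2, let $F_{j,a}$ be the expected payoff in $\Gamma$ of player $j$ from pure strategy $a$.

For part 3, a nonempty compact semi-algebraic set is homeomorphic to a finite simplicial complex $\mathcal K$ \cite[Theorem 9.2.1]{BCR}, say with vertices $1,\dots,s$. Use a single simplex with these vertices, and put
\[
F_1(t)=\sum_{S\subseteq[s],\ S\notin\mathcal K}\ \prod_{a\in S}t_a,\qquad F_2=\dots=F_s=0,
\]
where the empty set counts as a face. The zeros of $F_1$ in the simplex form the geometric realization of $\mathcal K$, and all of them are solutions. A solution with $F_1(t)>0$ would have to be $e_1$, but $F_1(e_1)=0$. So there are no other solutions.
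\end{proof}

\section{The Probabilities That Occur in Equilibrium}

Finally, we show that for prime powers $q\ge3$, the restriction coming from Lemma \ref{reduction} is the only one.

\begin{proof}[Proof of Theorem \ref{numbers}]
Part 3 was proved after Corollary \ref{blowup}, so let $m=q=p^k$.

The set $X$ of Lemma \ref{reduction} is finite and is preserved by all automorphisms of $\C$. Hence a sum $\alpha=\sum_{v\in S}x_v$ with $x\in X$ is algebraic. Each conjugate of $\alpha$ is the corresponding sum for a point of $X$, and so lies in $\Z_q$. If $q=2$, a point of $X$ is determined by its support. It is then fixed by every automorphism, so it is rational, with odd denominators. Conversely, every rational in $[0,1]$ with odd denominator occurs in a balanced two-player game. This proves part 1 and the necessity in part 2.

Now let $q\ge3$, and let $\alpha$ satisfy the condition in part 2. We may assume $0<\alpha<1$. Let $O$ be the ring of rationals with denominator prime to $p$. By Corollary \ref{blowup}, it suffices to find a nonnegative share rule with values in $O$, a positive probability vector $x$ with $W(x)=x$, and a set $S$ with $\sum_{i\in S}x_i=\alpha$. We first do this while allowing negative shares.

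\medskip
\emph{Step 1: a ring containing $\alpha$.} Choose a monic integer polynomial of degree $k$ that is irreducible modulo $p$ and has negative constant term. Let $\beta$ be a real root, and let $R$ be the integral closure of $O$ in $\Q(\alpha,\beta)\subset\R$. Then $R$ is a free $O$-module of finite rank. It contains $\alpha$, whose monic minimal polynomial has coefficients in $\Q\cap\Z_q=O$.

All conjugates of $\alpha$ and $\beta$ lie in $\Q_q$, and each conjugate of $\beta$ generates $\Q_q$ over $\Q_p$. Thus every completion of $\Q(\alpha,\beta)$ above $p$ is $\Q_q$, and $R/pR$ is a product of copies of $\F_q$. Whether an element is a unit, and whether a list spans $R$ over $O$, can both be tested modulo $p$; the latter is Nakayama's lemma. Since $q\ge3$, each element of $\F_q$ is a sum of two nonzero elements. Hence each element of $R$ is a sum of two units.

We can therefore choose units $y_1,\dots,y_d$, with $S=[d-2]$, such that
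\[
\sum_{i\in S}y_i=\alpha,\qquad y_{d-1}+y_d=1-\alpha,
\]
and such that $(y_i)_{i\in S}$ still spans $R$ after any one entry is removed. For the entries in $S$, take two copies of a spanning list of units, and two more units to adjust the sum.

\medskip
\emph{Step 2: fixing the total on $S$.} Every share rule on $[d]$ with values in $O$ satisfies $W_i(y)\equiv y_i^q\equiv y_i\pmod{pR}$, as in \eqref{frob}. Start with any such rule. Moving an amount $\lambda\in O$ of the share in $A$ from object $d$ to object $i$ adds
\begin{equation}\label{transfer}
\lambda\binom qAy^A(e_i-e_d)
\end{equation}
to $W(y)$. Use the multisets $A=\frac qpe_i+(q-\frac qp)e_d$ for $i\in S$. The coefficient $\binom q{q/p}$ is divisible by $p$ exactly once, and $y_d$ is a unit. The powers $y_i^{q/p}$ span $R$, because raising to the power $q/p$ is an $\F_p$-linear automorphism of $R/pR$. These moves can thus add any element of $pR$ to $\sum_{i\in S}W_i(y)$. Use them to make this sum equal to $\alpha$. The remaining two coordinates of $W(y)$ then sum to $1-\alpha$.

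\medskip
\emph{Step 3: a positive fixed point modulo $q$.} Since $qO$ is dense in $\R$, we can add elements of $qO$ to the coordinates of $W(y)$ to obtain a positive vector $x$ with the same sums on $S$ and on its complement. Then $x\equiv y\pmod{pR}$, so the $x_i$ are units with the same spanning property.

For a multiset $A$, let $p^j$ be the largest power of $p$ dividing every $A_i$. Then $x^A\equiv y^A\pmod{p^{j+1}R}$, while $q/p^j$ divides $\binom qA$ by \eqref{multi}. Consequently
\[
W(x)\equiv W(y)\equiv x\pmod{qR}.
\]

\medskip
\emph{Step 4: an exact fixed point.} The coordinates of $x-W(x)$ lie in $qR$ and sum to zero. For each $i\ne d$, apply \eqref{transfer}, now at $x$, to the multisets
\[
A=e_i+e_l+(q-2)e_d,\qquad l\in S\setminus\{i\}.
\]
These contain $d$ because $q\ge3$, and $\binom qAx^A=q(q-1)x_ix_d^{q-2}x_l$. As these $x_l$ span $R$, the moves can add any element of $qR\,(e_i-e_d)$ to $W(x)$. We thus reach a share rule $\pi$ with values in $O$ and $W(x)=x$.

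\medskip
\emph{Step 5: making the shares nonnegative.} With $x$ fixed, the rational share rules satisfying $W(x)=x$ form an affine space over $\Q$. It contains both $\pi$ and the neutral rule. Choose a basis of its direction space consisting of integer vectors. Since $O$ is dense in $\R$, we can add an $O$-linear combination of these vectors to $\pi$ and come arbitrarily close to the neutral rule. The neutral rule gives a positive share to every object in every multiset. A close enough approximation is therefore nonnegative, has values in $O$, and satisfies $W(x)=x$, as required.
\end{proof}

\end{document}
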